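\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xhdr}[1]{\vspace{3pt}\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ON}{\mathsf{ON}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}

\title{Limits of Robustness to Strategic Reward Signaling:\\
The Tight Matching Prophet Inequality\\ for Posterior-Mean Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

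\begin{document}
\maketitle

\begin{abstract}
Prophet inequalities guarantee an online searcher a constant fraction of the offline optimum in many allocation problems. Tang, Xu, Zhang and Zhu showed that the single-choice guarantee survives, up to a constant, when every reward belongs to a player who designs a signal about it in order to be hired. We ask how far this robustness reaches. Players are independent and have finitely supported rewards. The searcher judges each player through the posterior mean of his rewards, by a rule that may be adaptive, randomized and non-monotone.

We prove two sets of results. (1) For matching players to at most $m$ positions, where the classical ratio is $1/2$, the optimal ratio is $(1+o(1))\frac{\ln\ln m}{\ln m}$. A threshold policy attains it whichever players are strategic. The impossibility holds already for i.i.d.\ players with a scalar quality and positions that differ only in weight. (2) Under any downward-closed constraint, if players choose their signaling schemes on arrival and each can be hired in at most $d$ ways, thresholds retain $\frac1{d+1}$ of the full-information online optimum, and no ratio above $\frac1d$ is possible in general. For $d=1$ the optimal non-strategic thresholds do this without modification.
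\end{abstract}

\section{Introduction}

The prophet inequality \cite{KS,SC} says that a searcher who inspects independent rewards one at a time, and may keep only one, can secure half of their expected maximum. Much of its influence comes from how well it generalizes. The same factor $1/2$ holds for matroids \cite{KW}. It also holds for matching, where one static threshold per position suffices \cite{FGL}, and a constant holds even for subadditive combinatorial auctions \cite{CC}.

These results let the searcher observe the rewards. Tang, Xu, Zhang and Zhu \cite{TXZZ} instead give each reward to a player who wants to be selected and who controls the evidence, as in Bayesian persuasion \cite{KG}. Facing a threshold, such a player pools good realizations with worse ones until his posterior mean just clears it. They prove that a classical threshold still earns a $(1-1/e)/2$ fraction of the prophet value, and they call the single-choice prophet inequality \emph{intrinsically robust}.

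Is this robustness a feature of prophet inequalities in general? Consider a recruiter with a few senior openings and many junior ones. An outstanding applicant now has a second use for his evidence. He can dilute it until it just clears the junior bar, which may greatly increase his chance of some offer. The recruiter still hires him when he is outstanding, but she puts him in the wrong job. We show that this loss is unbounded, and we determine its exact asymptotic size.

\xhdr{Our Results} Throughout, players are independent and have finitely supported rewards. We study \emph{posterior-mean policies}, in which the current player's scheme and signal affect the decision about him only through his posterior mean. Some restriction of this kind is necessary, since otherwise the searcher could simply reject everyone who does not disclose fully. Our guarantees hold for any unknown mixture of truthful and strategic players and for all best responses. Our impossibility results hold whenever all players best respond, even if they break ties in the searcher's favor.

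Our main result is that the optimal ratio for matching with at most $m$ positions is
\[
(1+o(1))\,\frac{\ln\ln m}{\ln m}.
\]
Personalized thresholds attain it, even if a player's rewards are arbitrarily correlated across positions (Theorem~\ref{thm:match}). No posterior-mean policy does better (Theorem~\ref{thm:hard}). The hard instances stay close to the model of \cite{TXZZ}: players have i.i.d.\ scalar qualities, and a hire is worth the player's quality times the position's weight. They remain hard if players value positions in proportion to their weights, and also if the searcher sees all posterior means before assigning anyone.

For static thresholds, with schemes chosen on arrival, the optimal ratio is $\Theta(1/\log m)$ (Proposition~\ref{prop:static}). The classical thresholds of \cite{FGL} have no positive guarantee even with four positions (Example~\ref{ex:fgl}).

We then treat arbitrary downward-closed constraints, again with schemes chosen on arrival (Theorem~\ref{thm:general}). If the only decision about a player is whether to hire him, the optimal non-strategic thresholds keep half of their value. Thus every prophet inequality for such a problem, with a known arrival order, is robust up to a factor $2$. With $d$ ways to hire each player, the worst-case loss against the online optimum lies between $d$ and $d+1$. It is at most $4$ if each player's rewards are mutually independent. With at most $r$ hires, it is $(1+o(1))\ln r/\ln\ln r$. We make no claims about running time.

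\xhdr{Additional Related Work} The model and the pooling response come from \cite{TXZZ}. As noted there, the single-choice problem closely resembles posted pricing for value maximizers, studied by Deng, Mirrokni and Zhang \cite{DMZ}. Jiang and Skoulakis \cite{JS} improved the single-item anonymous-price guarantee in that setting to $1/e$. The paper \cite{DMZ} also treats combinatorial auctions, but its buyers maximize the value they receive, whereas our players want to be hired.

Banerjee, Munagala, Shen and Wang \cite{BMSW} prove a constant price of anarchy for competitive disclosure when an offline principal fills $k$ identical slots. Remark~\ref{rmk:offline} shows that the picture changes when the slots carry weights. Hahn, Hoefer and Smorodinsky \cite{HHS} study prophet inequalities with a single sender, and Ding et al.\ \cite{DFHTX} study competing senders in Pandora's box. Weighted positions without signaling are the sequential assignment problem of \cite{DLR}.

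We borrow several techniques. Splitting welfare into a price part and a surplus part is standard \cite{KW,FGL}, as is pricing by the opportunity costs of a dynamic program (see, e.g., \cite{BHKKO}). Averaging over one price on a logarithmic scale appears in \cite{BBM}. Our impossibility proof uses the convexity that the absence of profitable pooling imposes on a sender's payoff. This idea is central to the work of Ostrovsky and Schwarz \cite{OS} on disclosure in matching markets and to that of Dworczak and Martini \cite{DM}.

\section{Preliminary}

\xhdr{Classic prophet inequalities} Players $1,\dots,N$ arrive in this order. Player $i$ has a finite set $O_i$ of \emph{options} and a nonnegative reward vector $X_i=(X_{ij})_{j\in O_i}$. These vectors are independent and have known, finitely supported distributions. Coordinates of the same vector may be correlated.

When player $i$ arrives, the searcher irrevocably rejects him, or hires him for one option $j$ and earns $X_{ij}$. The set of chosen pairs $(i,j)$ must lie in a downward-closed family $\F$, whose members contain at most one pair per player. An option is \emph{open} if choosing it keeps the set in $\F$. The \emph{rank} of $\F$ is the largest size of a member.

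The prophet value is $\OPT=\E[\max_{S\in\F}\sum_{(i,j)\in S}X_{ij}]$, which we assume is positive. We write $\ON\le\OPT$ for the value of the best online policy that observes each $X_i$ on arrival.

\begin{definition}[Matching and Ranked Positions]
In a \emph{matching} instance, all players have the same options, called positions, and each position can be filled once. It has \emph{ranked positions} if $X_{ij}=a_jQ_i$ for fixed weights $a_j>0$ and scalar qualities $Q_i$.
\end{definition}

\xhdr{Strategic reward signaling} Before $X_i$ is drawn, player $i$ commits to a \emph{scheme}, which is a randomized map from $X_i$ to a finite set of signals. The searcher sees the scheme and the signal $\sigma_i$, and she computes the posterior mean $Y_i=\E[X_i\mid\sigma_i]$.

\begin{definition}[Policies]
A \emph{posterior-mean policy} decides on player $i$ by an arbitrary function of $i$, $Y_i$, the searcher's coins, and the history of players $1,\dots,i-1$.

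A \emph{threshold policy} announces numbers $T_{ij}\in[0,\infty]$ to player $i$. Among the open options with $Y_{ij}\ge T_{ij}$, it picks one that maximizes $Y_{ij}-T_{ij}$. It rejects him if there is none. Options with finite thresholds are \emph{offered}. For matching, the policy is \emph{static} if $T_{ij}=T_j$ is fixed at the outset.
\end{definition}

Since a decision depends on $X_i$ only through $Y_i$, we may count each hire at its posterior mean when computing expected rewards.

\xhdr{Game Timeline} The searcher first commits to a policy. Player $i$ then picks his scheme knowing some public information $\I_i$. In a threshold policy, $\I_i$ determines his thresholds. We consider two timings.
\begin{itemize}
\item \emph{On arrival:} he picks his scheme when he is reached, and $\I_i$ contains all earlier schemes, signals and decisions.
\item \emph{In advance:} the players pick their schemes in order before any reward is drawn, and $\I_i$ contains the earlier schemes.
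\end{itemize}
The searcher's coins may be public or secret. With a single choice and a static threshold, both timings give the best responses of \cite{TXZZ}.

A \emph{truthful} player reveals $X_i$. A \emph{strategic} player plays a best response, meaning a scheme that maximizes his probability of being hired given $\I_i$. Let $R_i$ be the searcher's expected reward from player $i$ given $\I_i$, and let $\ALG=\sum_i\E[R_i]$.

\begin{definition}[Guarantee]
A policy \emph{guarantees} a value $V$ if $\ALG\ge V$ whenever each player is either truthful or plays some best response. Following \cite{TXZZ}, a policy is \emph{$\alpha$-robust} if it earns at least $\alpha\,\OPT$ when all players are strategic and at least $\OPT/2$ when all are truthful.
\end{definition}

We write $\E[Z;E]$ for $\E[Z\mathbf 1_E]$. When $i$ and $\I_i$ are fixed, $o_j$ is the conditional probability that option $j$ is open when $i$ arrives.

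\section{Warm-up: What Signaling Preserves and What It Destroys}

If all offered options share one threshold, then a player who raises his hiring probability also raises a lower bound on the searcher's reward. The next lemma, a multi-option form of the pooling scheme of \cite{TXZZ}, makes this precise.

\begin{lemma}[Padding]\label{lem:pad}
Fix $i$ and $\I_i$, and suppose that all offered options have the same threshold $T>0$. Let the option $J$ and the event $E$ be determined by $X_i$ and fresh coins, and write $x=X_{iJ}$. Suppose that on $E$ the option $J$ is offered and $x\ge T$. Put $A=\E[x;E]$ and $B=\E[o_Jx;E]$. Whether the player is truthful or strategic,
\[
R_i\ge\min\{1,T/A\}\cdot B .
\]
\end{lemma}

\begin{proof}
A truthful player yields at least $x$ whenever $E$ occurs and $J$ is open. The set of open options is independent of $(X_i,J,E)$, so $R_i\ge B$.

Now let the player be strategic. If $A>T$, intersect $E$ with an independent event of probability $T/A$. It therefore suffices to treat the case $A\le T$.

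Let $A_j=\E[x;E,J=j]$, so that $A_j\ge T\Pr[E,J=j]$. Consider the scheme that sends signal $j$ on $E\cap\{J=j\}$, and also on a further event outside $E$ of probability $A_j/T-\Pr[E,J=j]$. It sends a null signal otherwise. With extra coins the further events can be made disjoint, because their probabilities sum to $A/T-\Pr[E]\le1-\Pr[E]$.

Signal $j$ has probability $A_j/T$, and when it is sent the posterior mean of $X_{ij}$ is at least $T$. So this scheme is hired with probability at least $\sum_jo_jA_j/T=B/T$. A best response is hired at least as often, and every hire has posterior mean at least $T$.
\end{proof}

With unequal thresholds this alignment breaks down. In a matching instance, let $w_j$ be the expected reward that the prophet collects at position $j$, under a fixed tie-breaking rule. The static thresholds $T_j=w_j/2$ earn at least $\OPT/2$ from truthful players \cite{FGL}.

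\begin{example}[The Classical Thresholds Fail]\label{ex:fgl}
Take four ranked positions with weights $a,1,1,1$, where $a>1$. The first three players have quality $2/\varepsilon$ with probability $\varepsilon$, and $0$ otherwise. The next four have quality $5$.

As $\varepsilon\to0$, the posterior quality required by the thresholds $w_j/2$ tends to $5.5$ for the heavy position and to $2.5$ for the others. Each of the first three players finds a light position open. Let $b\approx2.5$ be the lowest open requirement. His mean is $2$, so his best hiring probability is $2/b$, and attaining it forces his posterior quality to equal $b$ whenever he is hired.

Hence, for small $\varepsilon$, the heavy position is never filled. The searcher earns at most $15$, while $\OPT\ge5a$ is arbitrarily large.
\end{example}

\section{Achieving the Optimal Ratio for Matching}\label{sec:match}

This section proves our main result. Both theorems hold under both timings, and $o(1)$ refers to $m\to\infty$.

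\begin{theorem}\label{thm:match}
For every matching instance with at most $m$ positions, there is a threshold policy that guarantees $(1-o(1))\frac{\ln\ln m}{\ln m}\cdot\OPT$.
\end{theorem}

For the converse we allow more general preferences. Say that a player has \emph{regular payoffs} if he gets $0$ when rejected and $v(a)>0$ from a position of weight $a$, where $v(a)$ and $a/v(a)$ are both nondecreasing. A best response then maximizes his expected payoff. The basic model is $v\equiv1$, and payoffs proportional to the weight are also regular.

\begin{theorem}[Tightness of Theorem~\ref{thm:match}]\label{thm:hard}
For every large $m$, there is an instance with at most $m$ ranked positions and i.i.d.\ players such that every posterior-mean policy has
\[
\ALG\le(1+o(1))\frac{\ln\ln m}{\ln m}\cdot\ON
\]
whenever all players have regular payoffs and best respond.
\end{theorem}

In particular, no constant $\alpha>0$ admits $\alpha$-robust posterior-mean policies for matching. We do not claim that the policy of Theorem~\ref{thm:match} earns $\OPT/2$ from truthful players. However, one can toss a public coin, run that policy with probability $\beta$, and use the thresholds of \cite{FGL} otherwise. This earns $(1-\beta)\OPT/2$ from truthful players and keeps a $\beta$ fraction of the guarantee.

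Static thresholds lose a further factor of order $\log\log m$. We prove this in Appendix~\ref{app:static}.

\begin{proposition}[Static Thresholds]\label{prop:static}
For every matching instance with at most $m$ positions, some static threshold policy guarantees $\OPT/(64(1+\log_2m))$ under both timings. Conversely, for every integer $L\ge1$ there is an instance with fewer than $4^L$ ranked positions on which every static threshold policy earns at most $16\,\OPT/L$ when all players best respond on arrival.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:match}}

Each player will face one threshold $T$ on all offered positions. We offer position $j$ even when $T$ is smaller than $w_j$ by a factor of nearly $\ln m$. This is affordable because the policy aims for only a small fraction of each $w_j$. In return, a typical reward of the prophet is captured by a window of thresholds of logarithmic length about $\ln\ln m$, inside a range of logarithmic length about $\ln m$.

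For a large integer $n$, define
\[
\eta=\frac1{\ln\ln n},\qquad
\delta=\frac{(\ln\ln n)^3}{\ln n},\qquad
\kappa=\frac{\ln(1/\delta)}{\ln(n/(\delta\eta))}.
\]
Then $\eta\le1/4$, $\delta<1$, and
\begin{equation}\label{eq:param}
(1-o(1))\frac{\ln\ln n}{\ln n}=\kappa\le\frac{\ln\ln n}{\ln n}=\delta\eta^2 .
\end{equation}

\begin{lemma}[Choosing One Threshold]\label{lem:window}
Fix $i$, $\I_i$, a number $W>0$, and a cost $c_j\in[0,W]$ for each option. Let $J$ be an option or $\bot$, determined by $X_i$ and fresh coins. Let $x=X_{iJ}$, with $x=0$ if $J=\bot$, and suppose that $u=\E[x]\le W$. Define
\[
G=\bigl\{J\ne\bot,\ \ o_J\ge\tfrac12,\ \ x\ge\eta\max\{c_J,u,W/n\}\bigr\}.
\]
There is $T>0$ such that offering the options with $\delta\eta c_j\le T$ at threshold $T$ gives $R_i\ge\kappa\,\E[o_Jx;G]$, whether the player is truthful or strategic.
\end{lemma}

\begin{proof}
Let $U=\E[o_Jx;G]\le u$. We may assume $U>0$. Put $s=\min\{x,W\}$ and $s_0=\eta\max\{u,W/n\}$. On $G$ we have $s_0\le s\le W$ and $s\ge\eta c_J$.

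Let $E_T=G\cap\{\delta s\le T\le s\}$ and $B(T)=\E[o_Jx;E_T]$. On $E_T$, the option $J$ is offered and $x\ge T$. Exchanging the expectation and the integral gives
\[
\int_{\delta s_0}^{W}B(T)\,\frac{dT}{T}=U\ln(1/\delta).
\]
Since $W/(\delta s_0)\le n/(\delta\eta)$, some $T\in[\delta s_0,W]$ has $B(T)\ge\kappa U$.

As $o_J\ge1/2$ on $G$, we have $\E[x;E_T]\le2B(T)$. Lemma~\ref{lem:pad} therefore gives $R_i\ge\min\{B(T),T/2\}$. Finally, $T/2\ge\delta\eta u/2\ge\kappa u\ge\kappa U$ by \eqref{eq:param}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
Let $J_i$ be the position, or $\bot$, that the prophet gives to player $i$ when run on $X_i$ and fresh samples of the other players' rewards. Let $x_i=X_{iJ_i}$ and $u_i=\E[x_i]$, with $x_i=0$ if $J_i=\bot$, and set $w_\bot=0$. Then
\[
\sum_i\E[x_i;J_i=j]=w_j,\qquad \sum_i\Pr[J_i=j]\le1,\qquad \sum_jw_j=\sum_iu_i=\OPT .
\]
So for any $\xi>0$, each of the three conditions $x_i<\xi w_{J_i}$, $x_i<\xi u_i$ and $x_i<\xi\,\OPT/m$ accounts for at most $\xi\,\OPT$ of $\sum_i\E[x_i]$. Hence
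\begin{equation}\label{eq:good}
\sum_i\E\bigl[x_i;\ x_i\ge\xi\max\{w_{J_i},u_i,\OPT/m\}\bigr]\ge(1-3\xi)\OPT .
\end{equation}

The policy makes player $i$ the offer of Lemma~\ref{lem:window}, with $n=m$, $W=\OPT$, $c_j=w_j$ and $J=J_i$. This is well defined, because $\I_i$ and the earlier offers determine the probabilities $o_j$.

Let $f_j$ be the probability that position $j$ is eventually filled. Every hire at $j$ has posterior mean at least $\delta\eta w_j$, so
\begin{equation}\label{eq:filled}
\ALG\ge\delta\eta\sum_jw_jf_j .
\end{equation}
Next, $o\,\mathbf 1\{o\ge1/2\}\ge1-2(1-o)$ for all $o\in[0,1]$. For each player, the average of $1-o_j$ over $\I_i$ is at most $f_j$, and $(J_i,x_i)$ is independent of $\I_i$. Summing the bound of Lemma~\ref{lem:window} and using \eqref{eq:good} with $\xi=\eta$, we get
\[
\ALG\ge\kappa\Bigl((1-3\eta)\OPT-2\sum_jw_jf_j\Bigr)\ge\kappa(1-3\eta)\OPT-2\eta\,\ALG ,
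\]
where the last step uses \eqref{eq:filled} and \eqref{eq:param}. Thus $\ALG\ge\kappa\frac{1-3\eta}{1+2\eta}\OPT$.
\end{proof}

\begin{remark}
With ranked positions and schemes chosen on arrival, this policy always hires into a heaviest open offered position. The player cannot influence that weight. In this setting Theorem~\ref{thm:match} therefore holds for all regular payoffs as well.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:hard}}

The instance has $L$ levels of positions, each contributing about equally to the online optimum. We show that a strategic player is useful at essentially one level. If he had a substantial chance at a lower level, he would spend his best evidence there.

\begin{lemma}\label{lem:hard}
For all integers $L\ge1$ and $h\ge4$, there is an instance with i.i.d.\ players and at most $(h^6L)^L$ ranked positions, of $L$ distinct weights, with the following property. Under any posterior-mean policy, if all players have regular payoffs and best respond, then $\ALG\le(1+O(1/h))\,\ON/L$. The implied constant is absolute.
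\end{lemma}

Theorem~\ref{thm:hard} follows by taking $h=\lceil\ln\ln m\rceil$ and $L=\lfloor\ln m/(\ln\ln m+6\ln h)\rfloor$. Indeed, $(h^6L)^L\le m$ and $L=(1-o(1))\ln m/\ln\ln m$.

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Set
\[
K=h^5L,\qquad \gamma=\frac1{hL},\qquad \varepsilon=\frac1L,\qquad Z=h^2(Kh)^L,\qquad \theta=(1-1/h)^{-2}.
\]
Note that $\gamma K=h^4$ and $\theta\le2$.

For $j\in[L]$, level $j$ consists of $n_j=Z(Kh)^{-j}$ positions of weight $h^j$. The total number of positions is at most $2n_1\le(Kh)^L$. There are $N=Z/\varepsilon$ players. Each has quality $Q=K^j$ with probability $\varepsilon(Kh)^{-j}$ for $j\in[L]$, and $Q=0$ otherwise.

The number $N_j$ of players with quality $K^j$ is binomial with mean $n_j\ge h^2$. Hence
\begin{equation}\label{eq:binom}
\E[\min\{N_j,n_j\}]=n_j-\tfrac12\E|N_j-n_j|\ge n_j-\tfrac12\sqrt{n_j}.
\end{equation}
Sending quality $K^j$ to level $j$ while room remains shows that $\ON\ge(1-1/h)LZ$.

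For the analysis, charge the searcher $\gamma(Kh)^j$ for each hire at level $j$. The total charge is never more than $\gamma LZ=Z/h$. Fix a player $i$, his information $\I_i$ and a best response. Let $C_i$ be the expected charge for him. We claim that
\begin{equation}\label{eq:claim}
R_i\le2C_i+\theta(1+3/h)\,\varepsilon .
\end{equation}
Summing over the players gives $\ALG\le(2/h+\theta(1+3/h))Z=(1+O(1/h))Z$, which proves the lemma.

To prove \eqref{eq:claim}, let $Y$ be the posterior mean of his quality. It determines his whole vector of posterior mean rewards. For every $t\ge0$, let $p_j(t)$ be the probability, given $\I_i$, that the policy hires him at level $j$ if $Y=t$. These functions do not depend on his scheme. This is the only property of the policy that we use.

Scale his payoffs $v_j=v(h^j)$ so that $v_1=1$. Regularity gives $v_j\le v_{j+1}\le hv_j$. His expected payoff and the searcher's reward net of charges, at posterior quality $t$, are
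\[
\psi(t)=\sum_jp_j(t)\,v_j,\qquad \Delta(t)=\sum_jp_j(t)\,h^j\,(t-\gamma K^j).
\]
Thus $R_i-C_i=\E[\Delta(Y)]$. Call a point $t$ in the support of $Y$ \emph{profitable} if $\Delta(t)>0$. Every profitable point exceeds $\gamma K=h^4$. If there is none, \eqref{eq:claim} holds. Otherwise let $t_1$ be the largest profitable point, and let $k\in[L]$ be the largest index with $\gamma K^k\le t_1$.

\emph{Step 1: the payoff at $t_1$ is bounded.} In $\Delta(t_1)$, the levels $j\le k$ contribute at most $h^kt_1$ in total, and level $k+1$ contributes at most $0$. Each level $j\ge k+2$ has $\gamma K^j>Kt_1$, so it contributes at most $-p_j(t_1)h^jt_1$. Since $\Delta(t_1)>0$, it follows that $\sum_{j\ge k+2}p_j(t_1)h^{j-k}\le1$. We have $v_j\le hv_k$ for $j\le k+1$ and $v_j\le h^{j-k}v_k$ for $j\ge k+2$. Therefore
\begin{equation}\label{eq:top}
\psi(t_1)\le hv_k+v_k\le2hv_k .
\end{equation}

\emph{Step 2: lower posterior qualities must pay little.} We have $\E[Y]=\varepsilon\sum_jh^{-j}\le1/2$, so $\Pr[Y\le1]\ge1/2$. Also $v_j\le h^{j-1}\le h^{-5}\gamma(Kh)^j$, so $\E[\psi(Y)]\le C_i/h^5$. Hence the support of $Y$ contains a point $t_0\le1$ with $\psi(t_0)\le2C_i/h^5$.

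Let $t\in[t_0,t_1]$ and write $t=\lambda t_1+(1-\lambda)t_0$, so that $\lambda\le t/t_1$. Using independent coins, the player can take small probability masses, in the ratio $\lambda:(1-\lambda)$, from signals with means $t_1$ and $t_0$, and merge them into a new signal. The new signal has mean $t$, and no other posterior changes. This cannot improve a best response, so
\begin{equation}\label{eq:chord}
\psi(t)\le(1-\lambda)\psi(t_0)+\lambda\psi(t_1)\le\frac{2C_i}{h^5}+\frac t{t_1}\,\psi(t_1).
\end{equation}

\emph{Step 3: a tail bound.} For $j\in[L]$, let $M_j=\E[Y;Y\ge hK^{j-1}]=\E[Q;Y\ge hK^{j-1}]$. Either $Q\ge K^j$ or $Q\le K^{j-1}$, so
\[
M_j\le\E[Q;Q\ge K^j]+K^{j-1}\Pr[Y\ge hK^{j-1}]\le\frac{\varepsilon h^{-j}}{1-1/h}+\frac{M_j}h .
\]
Rearranging,
\begin{equation}\label{eq:tail}
h^jM_j\le\theta\varepsilon .
\end{equation}

\emph{Step 4: summing over scales.} Put a profitable point $t$ in group $j<k$ if $hK^{j-1}\le t<hK^j$, and in group $k$ if $t\ge hK^{k-1}$. Every profitable point lies in exactly one group.

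For $t$ in group $j$, only levels up to $j$ can contribute positively to $\Delta(t)$. For $j<k$ this holds because $t<hK^j\le\gamma K^{j+1}$. For $j=k$ it follows from $t\le t_1$ and the choice of $k$. In particular $\Delta(t)\le h^kt$ on group $k$, so by \eqref{eq:tail} this group contributes at most $\theta\varepsilon$ to $\E[\Delta(Y)]$.

Now let $t$ lie in group $j<k$. Since $h^\ell/v_\ell$ is nondecreasing in $\ell$,
\[
\Delta(t)\le t\sum_{\ell\le j}p_\ell(t)h^\ell\le h^jt\cdot\frac{\psi(t)}{v_j}.
\]
By \eqref{eq:top}, \eqref{eq:chord}, $v_j\ge1$ and $v_k\le h^{k-j}v_j$,
\[
\frac{\psi(t)}{v_j}\le\frac{2C_i}{h^5}+\frac{hK^j}{\gamma K^k}\cdot2h^{k-j+1}
=\frac{2C_i}{h^5}+\frac2h\Bigl(\frac hK\Bigr)^{k-j-1}.
\]
Using \eqref{eq:tail} and $\varepsilon L=1$, the groups $j<k$ together contribute at most
\[
\theta\varepsilon\Bigl(\frac{2LC_i}{h^5}+\frac3h\Bigr)\le C_i+\frac{3\theta\varepsilon}h .
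\]
Unprofitable points contribute at most $0$. Hence $R_i-C_i\le C_i+\theta(1+3/h)\varepsilon$, which is \eqref{eq:claim}.
\end{proof}

\begin{remark}[Offline Assignment]\label{rmk:offline}
Suppose that the players choose schemes simultaneously, and that the searcher then assigns positions by any randomized function of $(Y_1,\dots,Y_N)$. Given the other players' strategies, each player again faces functions $p_j(t)$ that do not depend on his scheme. The proof applies unchanged, so every Nash equilibrium of this game, pure or mixed, obeys the bound of Theorem~\ref{thm:hard}.
\end{remark}

\section{Achieving Robustness under Downward-Closed Constraints}

In this section players choose their schemes on arrival. We compare against $\ON$, so that any classical prophet inequality can be combined with the result.

\begin{theorem}\label{thm:general}
Let $\F$ be downward-closed, and let schemes be chosen on arrival.
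\begin{enumerate}
\item[(a)] If each player has at most $d$ options, some threshold policy guarantees $\ON/(d+1)$. For $d=1$, the same policy earns exactly $\ON$ when all players are truthful.
\item[(b)] If the coordinates of each $X_i$ are independent, some threshold policy guarantees $\ON/4$.
\item[(c)] If $\F$ has rank at most $r$, some threshold policy guarantees $(1-o(1))\frac{\ln\ln r}{\ln r}\cdot\ON$ as $r\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proposition}[Tightness of Theorem~\ref{thm:general}]
Over all posterior-mean policies, the ratio in (a) cannot exceed $1/d$, and the ratio in (c) is optimal up to a factor $1+o(1)$.
\end{proposition}

\begin{proof}
For (a), take $L=d$ and $h\to\infty$ in Lemma~\ref{lem:hard}, and treat level $j$ as a single option that can be used $n_j$ times. The proof refers only to levels, so it is unaffected. For (c), the instance of Theorem~\ref{thm:hard} has rank at most $m$.
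\end{proof}

It is known that $\ON\ge\OPT/2$ for matroids \cite{KW} and for matching \cite{FGL}. For combinatorial auctions with monotone subadditive valuations, $\ON\ge\OPT/(6+\epsilon)$ for every $\epsilon>0$ \cite{CC}. In that setting the options are the nonempty bundles, and a strategic player maximizes his probability of being served.

\begin{corollary}
Let schemes be chosen on arrival. For every matroid, the optimal online thresholds are $1/4$-robust. For matching with mutually independent rewards $X_{ij}$, thresholds guarantee $\OPT/8$. For monotone subadditive combinatorial auctions with $m$ items, thresholds on bundles guarantee $\Omega(\log\log m/\log m)\cdot\OPT$.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:general}}

Let $V_i(S)$ be the optimal online value obtainable from truthful players $i,\dots,N$ when the set $S\in\F$ has already been chosen. Thus $V_1(\emptyset)=\ON$ and $V_{N+1}=0$. When player $i$ arrives at state $S$, define
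\[
c_j=V_{i+1}(S)-V_{i+1}(S\cup\{(i,j)\}),\qquad g_i=\E\Bigl[\max_j\,(X_{ij}-c_j)^+\Bigr].
\]
Here and below $j$ ranges over the open options, and an empty maximum is $0$. Downward closure gives $0\le c_j\le V_1(\emptyset)$, and Bellman's equation reads $V_i(S)=V_{i+1}(S)+g_i$.

Consider any policy and any behavior of the players. At step $i$, the value of the current state drops by $g_i$, and by a further $c_j$ if option $j$ is chosen. Let $C_i$ now denote the conditional expectation of this further drop. Telescoping gives
\begin{equation}\label{eq:tele}
V_1(\emptyset)=\sum_i\E[g_i+C_i].
\end{equation}
It remains to bound $g_i+C_i$ by a multiple of $R_i$ at every history.

\xhdr{Part (a)} Offer only an option $j$ that maximizes $\E[(X_{ij}-c_j)^+]$, at threshold $c_j$. For $d=1$ this is an optimal online policy. Every hire has posterior mean at least $c_j$, so $R_i\ge C_i$.

The player is hired whenever $X_{ij}\ge c_j$. This is clear if he is truthful. If a strategic player were rejected on a positive-probability part of this event, he could send a new signal on that part and be hired more often. Hence $R_i\ge\E[X_{ij};X_{ij}\ge c_j]\ge g_i/d$, and so $g_i+C_i\le(d+1)R_i$.

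\xhdr{Part (b)} Use the thresholds $T_j=c_j+g_i/2$, and let $\rho$ be the probability that the player is hired. Then $R_i-C_i\ge\rho g_i/2$. We claim that
\begin{equation}\label{eq:indep}
R_i\ge(1-\rho)\sum_j\E[X_{ij};X_{ij}\ge T_j].
\end{equation}
The sum is at least $\E[\max_j(X_{ij}-T_j)^+]\ge g_i/2$. Adding the two bounds gives $g_i/2\le2R_i-C_i$, and hence $g_i+C_i\le4R_i$.

To prove \eqref{eq:indep} for a strategic player, let $z_j(X_i)$ be the probability that he is hired for $j$ given $X_i$. Then $z$ is feasible for the finite linear program
\[
\max\ \sum_j\E[z_j]\qquad\text{subject to}\qquad
\E[(X_{ij}-T_j)z_j]\ge0\ \ \text{for all }j,\qquad z\ge0,\qquad \sum_jz_j\le1 .
\]
Any feasible point, read as a scheme that sends signal $j$ with probability $z_j$, is hired with probability at least its objective value. So a best response yields an optimal $z$.

By linear programming duality, there are multipliers $\beta_j\ge0$ such that, at each realization, $z$ maximizes $\sum_js_jz_j$ subject to $z\ge0$ and $\sum_jz_j\le1$, where $s_j=1+\beta_j(X_{ij}-T_j)$. In particular, rejection occurs only if all scores $s_\ell$ are at most $0$. That event therefore has probability at least $1-\rho$.

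If $X_{ij}\ge T_j$ and $s_\ell\le0$ for all $\ell\ne j$, then $s_j\ge1$ and so $z_j=1$. By independence,
\[
\E[X_{ij}z_j]\ge(1-\rho)\,\E[X_{ij};X_{ij}\ge T_j].
\]
Summing over $j$ gives \eqref{eq:indep}. For a truthful player, the same argument applies with the events $\{X_{i\ell}<T_\ell\}$ in place of $\{s_\ell\le0\}$.

\xhdr{Part (c)} Take $\eta,\delta,\kappa$ with $n=r$, and let $W=\ON$. Define $V$, $c_j$ and $g_i$ from modified rewards $\tilde X_{ij}$, in which every reward below $\eta W/r$ is replaced by $0$. There are at most $r$ hires, so $(1-\eta)W\le V_1(\emptyset)\le W$. Identity \eqref{eq:tele} still holds.

Let $J$ maximize $\tilde X_{ij}-c_j$ if the maximum is positive, and let $J=\bot$ otherwise. When $J\ne\bot$, the reward $x=X_{iJ}$ is at least $\max\{c_J,\eta W/r\}$. Its mean $u$ satisfies $g_i\le u\le W$. The second inequality holds because hiring only player $i$, for option $J$, is a feasible online policy.

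Make the offer of Lemma~\ref{lem:window} among the open options, for which $o_j=1$. When $J\ne\bot$, the event $G$ fails only if $x<\eta u$. Thus $R_i\ge\kappa(1-\eta)u\ge\kappa(1-\eta)g_i$. Every hire for $j$ has posterior mean at least $\delta\eta c_j$, so $R_i\ge\delta\eta C_i\ge\kappa C_i/\eta$ by \eqref{eq:param}. Now \eqref{eq:tele} gives
\[
(1-\eta)\,\ON\le\frac1\kappa\Bigl(\frac1{1-\eta}+\eta\Bigr)\ALG ,
\]
which proves (c). \qed

\section{Conclusion and Future Directions}

When schemes are chosen on arrival, strategic signaling costs at most a factor $2$ in every downward-closed problem where the searcher decides only whom to hire. Once she also decides where to place each hire, no constant survives for posterior-mean policies. For matching, the optimal ratio is $(1+o(1))\ln\ln m/\ln m$.

Several questions remain. With $d$ options, we have located the worst-case loss only within $[d,d+1]$. Our general theorem lets players see the history, and we do not know whether a constant loss is possible for $d=1$ under all downward-closed constraints when they commit in advance. Finally, our guarantees for general matching assume that players are indifferent among positions. It would be interesting to find the optimal ratio when they have arbitrary private preferences.

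\appendix
\section{Missing Proofs in Section~\ref{sec:match}}\label{app:static}

\begin{proof}[Proof of Proposition~\ref{prop:static}: the guarantee]
Use $J_i$, $x_i$, $u_i$ and $f_j$ as in the proof of Theorem~\ref{thm:match}. Let
\[
s_i=\tfrac14\max\{w_{J_i},u_i,\OPT/m\}\in[\OPT/(4m),\ \OPT/4].
\]
By \eqref{eq:good} with $\xi=1/4$, we have $\sum_i\E[x_i;x_i\ge s_i]\ge\OPT/4$. Cover the range of $s_i$ by at most $1+\log_2m$ intervals of the form $[T,2T)$. For one of them, the events $E_i=\{x_i\ge s_i,\ T\le s_i<2T\}$ satisfy
\[
D:=\sum_i\E[x_i;E_i]\ge\frac{\OPT}{4(1+\log_2m)} .
\]
Offer the positions with $w_j<8T$ to everyone at threshold $T$. On $E_i$, position $J_i$ is offered and $x_i\ge T$. If $\Pr[E_i]>0$, then $\E[x_i;E_i]\le u_i<8T$. Lemma~\ref{lem:pad} therefore gives
\[
\ALG\ge\frac18\Bigl(D-\sum_{j:\,w_j<8T}w_jf_j\Bigr)\ge\frac D8-T\sum_jf_j\ge\frac D8-\ALG .
\]
Hence $\ALG\ge D/16$.
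\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:static}: the hard instance]
Let $\varepsilon=4^{-L}$. For $\ell\in[L]$, create $4^{L-\ell}$ positions of weight $2^\ell$ and a group of $4^{L-\ell}/\varepsilon$ players. A player $i$ in group $\ell$ has quality $q_i=2^\ell$ with probability $\varepsilon$, and $0$ otherwise. Groups arrive in decreasing order of $\ell$. Matching each group to its own positions and using \eqref{eq:binom} gives $\OPT\ge L4^L/2$.

Fix static thresholds. Let $b_i$ be the least value of $T_j/a_j$ over the positions open when $i$ arrives, with $b_i=\infty$ if there are none. Player $i$ is hired exactly when his posterior quality is at least $b_i$. Along every run, $b_i$ is nondecreasing and $q_i$ is nonincreasing.

A player with $b_i>q_i$ is never hired. A player with $b_i\le\varepsilon q_i$ is surely hired, since revealing nothing achieves this. Each run therefore has fewer than $4^L$ such players. Each has $R_i\le2^L\varepsilon q_i\le1$, so together they contribute at most $4^L$.

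Call the remaining players, those with $\varepsilon q_i<b_i\le q_i$, \emph{active}. By Markov's inequality, an active player is hired with probability at most $\varepsilon q_i/b_i$, and pooling attains this bound. Every best response therefore attains it and has posterior quality exactly $b_i$ when hired.

On a run with active players, let $q^*=2^{\ell^*}$ be the value of $q_i$ for the last one. Then $b_i\le q^*\le q_i$ for all active $i$. A hire of an active player $i$ at weight $a$ is worth $ab_i$. Call it \emph{heavy} if $a^2\ge b_iq_i$, and \emph{light} otherwise.

A heavy hire is worth $a^2\cdot(b_i/a)\le a^2\min\{q^*/a,\,a/q^*\}$. The values $a^2$ sum to $4^L$ over the positions of any one weight. So on every run, the heavy hires are worth at most $4^L\sum_\ell2^{-|\ell-\ell^*|}\le3\cdot4^L$.

Given $\I_i$, the expected worth of a light hire of an active player $i$ is at most
\[
\frac{\varepsilon q_i}{b_i}\cdot b_i\sqrt{b_iq_i}=\varepsilon q_i^2\sqrt{b_i/q_i}.
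\]
The values $\varepsilon q_i^2$ sum to $4^L$ over each group. So on every run, these conditional expectations sum to at most $4^L\sum_{\ell\ge\ell^*}2^{-(\ell-\ell^*)/2}\le4\cdot4^L$.

Altogether, $\ALG\le8\cdot4^L\le16\,\OPT/L$.
\end{proof}

\end{document}
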